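# The Exact Exponent of Learning for Universal Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton and Page proved that time-bounded programs are U-learnable, with error $1/\sqrt m$ after $m$ examples, when the prior on program size decays at a sufficiently fast exponential rate. They asked about slower decay. We first extend their theorem to every exponential rate, with the optimal error $O(1/m)$. Our main result determines how far any learner can go beyond this: the exponent of learning a random $s$-bit program *equals* the exponent of inverting a circuit on a random $s$-bit input. The equality is unconditional. It follows that, if exponentially hard one-way functions exist, a size distribution permits U-learning exactly when its tail is exponential. A second reduction relates every other rate of decay to inversion at the corresponding level of hardness. Both reductions preserve description length up to an additive constant, where the route through pseudorandom generators loses a polynomial.

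## 1 Introduction

A learner whose hypotheses are programs can express any computable concept. The one general method of finding such a hypothesis is to try programs in turn, at a cost of about $2^s$ for a target of $s$ bits. This paper asks which priors make that cost affordable, and whether another method could do better.

Muggleton and Page [14] introduced U-learnability to study this setting. The target is drawn from a prior, and both time and error are averaged over it. Their main result (Theorem 11) considers at most $c^i$ programs at level $i$, with a level probability that decays at least as fast as $c^{-i}$. Enumeration then achieves error $1/\sqrt m$ in average polynomial time. Their Section 4 asks about levels that grow exponentially while their probabilities decay more slowly.

Better error bounds are available. Haussler, Kearns and Schapire [8] bound Bayesian error by the entropy of the prior, and Muggleton [13] obtains error $O((\log m)/m)$ for inverse-square priors. Nakkiran [15] builds a universal learner from Levin search [11]. None of this work avoids the exponential search.

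Lower bounds come from cryptography, starting with Valiant [20] and Goldreich, Goldwasser and Micali [4]. Impagliazzo and Levin [10] and Blum et al. [1] connected average-case learning to one-way functions in the other direction. Nanashima [16] proved an equivalence in the distribution-free setting, and Hirahara and Nanashima [9] proved equivalences for agnostic and other tasks; see [3] for a survey.

These equivalences lose a polynomial in description length, because hardness passes through a pseudorandom generator. From a function on $n$ bits, the seed has length $\tilde O(n^3)$ in general [19], and $O(n^2)$ when exponential security is drawn from exponential hardness [6]. Even an exponentially hard function therefore yields only the bound $2^{\Omega(\sqrt s)}$ for $s$-bit programs. Tails between $2^{-\sqrt s}$ and $2^{-o(s)}$ are left undecided, unless one assumes exponentially secure pseudorandom functions outright. The closest exponent-preserving result known to us is that of Ren and Santhanam [18] for time-bounded Kolmogorov complexity. A short stretch suffices there, whereas a learner may see exponentially many labels.

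We prove three things.

1. One algorithm U-learns under every exponential tail, with error $O(1/m)$ and with time coefficients that need only a finite logarithmic mean (Theorem 6). This strengthens Muggleton and Page's theorem by combining known tools.
2. The optimal exponents of learning and inversion are equal (Theorem 16). This is the main result. When the exponent is positive, an exponential tail is necessary as well as sufficient (Corollary 17).
3. For every size distribution $\pi$, U-learnability of all priors with that size distribution implies inversion at cost polynomial in $1/\pi(n+O(1))$. Inversion at cost polynomial in $1/\pi(n)$ in turn U-learns the prior that is uniform within each size, when $\pi$ has finite mean (Theorem 19).

The reduction behind the main result lengthens a key in stages. The first few stages all succeed with some constant probability. Later stages fail with probabilities whose sum is small, so a constant fraction of short keys lead to a secure pseudorandom function.

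Section 2 fixes the model. Sections 3 and 4 treat exponential and arbitrary tails. Section 5 lists what remains open, and Section 6 concludes.

## 2 The learning model

### 2.1 Preliminaries

Logarithms are binary, and examples are non-empty binary strings. As in [14], a concept is a program $r$ from a countable set $R$, together with a time bound $p$. An algorithm $A$ computes the label $A(r,p,x)$ in $p(|x|)$ steps. We fix $k\ge1$ and use the bounds $p_c(\ell)=c\ell^k$ for positive integers $c$.

The size of a circuit counts gates, inputs and outputs. Learners, inverters and tests may toss coins.

**Definition 1 (Universal representation).** Let $R$ be the set of non-empty binary strings, and write $r(x)=A(r,p_{|r|},x)$. The representation is *universal* if there is a string $u$, of length $\kappa$, such that
$$(uz)(\langle g\rangle)=g(z)$$
for every string $z$ and the code $\langle g\rangle$ of every one-output circuit with $|z|$ inputs.

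A standard universal machine has this property for a suitable $k$, with $u$ a circuit evaluator.

### 2.2 Protocol

A target $(r,p)$ is drawn from a prior. Examples $x_1,\dots,x_{m+1}$ are drawn from an unknown distribution $D$, independently of one another and of the target. The learner sees the first $m$ with their labels, forms a hypothesis, and classifies $x_{m+1}$. Let TIME be the number of steps this takes, and let $M=\sum_{i\le m+1}p(|x_i|)$.

### 2.3 Definitions

**Definition 2 (U-learnability).** A family of priors is *U-learnable* if there are a learner and a constant $b\ge1$ such that, for every prior in the family, every $D$ and every $m\ge1$,
$$\mathbb E\big[\mathrm{TIME}^{1/b}/M\big]\le b\qquad\text{and}\qquad\Pr[\text{error}]\le b\,m^{-1/b}.$$

This is the definition of [14] in the setting of their Theorem 11, where $D$ is arbitrary and the delay is a constant. We have made two readings explicit. The bound on average time is uniform, since a finite sum always converges. Classification is charged to the learner, since otherwise it could leave an exhaustive search to its hypothesis. Our learners output time-bounded programs from $R$, while our lower bounds allow any hypothesis language.

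**Definition 3 (The families $\mathcal F_\pi$ and $\mathcal U_\pi$).** Let $\pi$ be a distribution on the positive integers. The family $\mathcal F_\pi$ contains every prior on pairs $(r,p_{|r|})$ under which $|r|$ has distribution $\pi$. The family $\mathcal U_\pi$ contains only the member that is uniform on the programs of each length.

**Definition 4 (The two exponents).** Let $\mathrm{lrn}(s,t,\epsilon)$ be the least size of a circuit that predicts $r(x_{m+1})$ with error at most $\epsilon$, for uniform $r\in\{0,1\}^s$ and every $D$ on examples of length at most $t$. The circuit may use as many labelled examples as its size allows.

Let $\mathrm{inv}(n,t,\rho)$ be the least size of a circuit with the following property. For every circuit $f$ with $n$ inputs and size at most $t$, given $(f,f(z))$ for uniform $z$, it finds a preimage except with probability at most $\rho$. Put
$$\lambda=\sup_{c\ge1,\ \epsilon>0}\ \liminf_{s\to\infty}\frac{\log\mathrm{lrn}(s,s^c,\epsilon)}{s},\qquad
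\gamma=\sup_{c\ge1,\ \rho>0}\ \liminf_{n\to\infty}\frac{\log\mathrm{inv}(n,n^c,\rho)}{n}.$$

Exhaustive search gives $\gamma\le1$. As $f$ is part of the input, $\gamma$ measures one-way functions with auxiliary input [17]. Any ordinary one-way function that is exponentially hard for circuits, even on a small constant fraction of its inputs, gives $\gamma>0$.

## 3 Results for exponential tails

We begin with the bound of Blumer et al. [2], in expectation.

**Lemma 5.** *Fix a target and $N$ hypotheses. The largest error of a hypothesis consistent with $m$ random examples has expectation at most $(\ln N+1)/m$.*

**Proof:** That error exceeds $\epsilon$ with probability at most $\min(1,Ne^{-\epsilon m})$. Integrate over $\epsilon$. □

Fix a procedure that lists $R$, and let $\mathrm{pos}(r)$ be the number of steps it takes to print $r$.

> For $j=1,2,\dots$:
> 1. Run the listing procedure for $2^j$ steps.
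> 2. For each printed $r$ and each $c\le2^j$, test $(r,p_c)$ on the sample.
> 3. If a consistent pair was found, output it and stop.

Figure 1: Levin search over programs and time bounds.

**Theorem 6 (U-learnability under every exponential tail).** *Suppose that, for some $\alpha>0$, both $\mathbb E[\mathrm{pos}(r)^\alpha]$ and $\mathbb E[\log c]$ are bounded over a family of priors on pairs $(r,p_c)$. Then the algorithm of Figure 1 U-learns the family, with error at most*
$$\frac{2\,\mathbb E[\log(c\cdot\mathrm{pos}(r))]+3}{m}.$$

**Proof:** The target $(r,p_c)$ is tested in some stage $J$ with $2^J\le2c\cdot\mathrm{pos}(r)$.

**Time complexity.** Stage $j$ tests at most $4^j$ pairs, each with at most $2^jM$ steps of evaluation. Since $c\le M$, we have $\mathrm{TIME}\le(2M\,\mathrm{pos}(r))^{b_0}$ for a constant $b_0$. For $b\ge b_0/\min(\alpha,1)$ this gives $\mathrm{TIME}^{1/b}/M\le2\,\mathrm{pos}(r)^\alpha$, which has bounded mean.

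**Correctness.** The output is consistent, and it is one of the at most $4^J$ pairs of stage $J$. That set does not depend on the sample. By Lemma 5 the expected error on this target is at most $(J\ln4+1)/m$. Average over targets. □

The order $1/m$ is optimal whenever two targets of positive probability agree on one example and differ on another. To see this, give the second example probability $1/(m+1)$ and the first the rest.

**Example 7 (The priors of Muggleton and Page).** Suppose the programs at level $i$ have length polynomial in $i$, as logic programs listed by length do. In the family $D_E$ of [14] we then have $\mathrm{pos}(r)\le2^{O(i)}$, so Theorem 6 lowers the error from $1/\sqrt m$ to $O(1/m)$. It also removes the requirements that the decay rate match the growth rate and that $c/|r|$ range over a fixed finite set. Each prior in their family $D_P$ is covered too, since there $\mathrm{pos}(r)$ is polynomial in $i$.

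## 4 Results for arbitrary tails

From now on the representation is universal.

### 4.1 Tools

We write $U$ for a fresh uniform string of the appropriate length. Matrices are over $\mathbb F_2$. Besides Hoeffding's inequality, we use three published facts.

**Leftover hashing** [7]. Let $(Z,X)$ be jointly distributed, with $-\log\Pr[X\mid Z]\ge h$ except with probability $\xi$. Let $B$ be an independent uniform matrix with $\ell$ rows. Then $(Z,B,BX)$ is within statistical distance $\xi+\frac12 2^{(\ell-h)/2}$ of $(Z,B,U)$.

**Goldreich–Levin** [5]. There is an oracle algorithm, running in time polynomial in $n$, $2^\ell$ and $1/\nu$, with the following property. Fix $z\in\{0,1\}^n$, and let $B$ be a uniform $\ell\times n$ matrix. If the oracle distinguishes $(B,Bz)$ from $(B,U)$ with advantage at least $\nu$, the algorithm outputs a list that contains $z$ with probability at least $1/2$.

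**The tree construction** [4]. Let $P$ be a randomly chosen length-doubling circuit of size at most $t$. Label the root of a binary tree of depth $w$ uniformly, and label the children of each node with the two halves of its image under $P$. Let $\phi(v)$ be the first bit at leaf $v$. Suppose an oracle circuit of size $Q$, given $P$, distinguishes $\phi$ from a random function with advantage $\nu$. Then a test of size $Q^2(wt)^{O(1)}$ distinguishes $(P,P(U))$ from $(P,U)$ with advantage $\nu/(wQ)$.

**Definition 8 (Public circuits).** A *public circuit* is drawn from an arbitrary distribution, independently of its input, and is shown to the adversary. If it is assembled from parts, the adversary is shown the parts. A public circuit $f$ is *$(T,\rho)$-hard* if every circuit of size $T$, given $(f,f(z))$ for uniform $z$, fails to find a preimage with probability at least $\rho$.

Reductions may use samples from any distribution that is independent of their challenge, since averaging fixes these samples.

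**Lemma 9.** *If no public circuit with $n$ inputs and size at most $t$ is $(T,\rho/2)$-hard, then $\mathrm{inv}(n,t,\rho)\le T(2t)^{O(1)}$.*

**Proof:** Call $f$ served once we have an inverter that fails on it with probability at most $\rho$. Apply the hypothesis to the uniform distribution on unserved circuits. By Markov's inequality, one inverter of size $T$ serves at least half of them. After $O(t^2)$ rounds all are served. Run all these inverters and check their answers with $f$. □

**Lemma 10.** *Let $\mathcal F\subseteq\mathcal F_\pi$ be U-learnable, and let $\pi(s)>0$. There is a predictor of size $(2st/(\epsilon\pi(s)))^{O(1)}$ whose error, conditional on $|r|=s$, is at most $\epsilon$ for every prior in $\mathcal F$ and every $D$ on examples of length at most $t$.*

**Proof:** Put $\theta=\epsilon\pi(s)/2$ and $m=\lceil(b/\theta)^b\rceil$. The learner errs with probability at most $\theta$. By Markov's inequality it exceeds $(bM/\theta)^b$ steps with probability at most $\theta$. When $|r|=s$ we have $M\le M_0=(m+1)st^k$. Stop the learner after $(bM_0/\theta)^b$ steps and convert it to a circuit. Its conditional error is at most $2\theta/\pi(s)=\epsilon$. □

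### 4.2 From a hard function to an unpredictable concept

Let $f$ be a public circuit with $n$ inputs and size at most $t$, with its output padded to a fixed length. Let $w\le n$ be a positive integer. Call $(f,\rho,w,T)$ *admissible* if
$$(2t/\rho)^C\le2^w\le T\qquad\text{and}\qquad f\text{ is }(2^{Cw}T,\rho)\text{-hard}.$$
Below, "poly" denotes fixed polynomials in $2t/\rho$ that do not depend on $C$, $w$ or $T$. The absolute constant $C$ is large enough that each of them is at most $2^{w/100}$.

Throughout this subsection we assume admissibility. We put $\delta=2^{-w/2}$, take $z$ uniform, and write $y=f(z)$.

Lemmas 11 and 12 adapt the hashing method of Håstad, Impagliazzo, Levin and Luby [7], and the conditionally secure generators of Liu and Pass [12] and Ren and Santhanam [18].

**Lemma 11 (A hard band).** *There are an integer $0\le d\le n$ and a set $S$ of pairs $(f,y)$, of probability $\mu\ge\rho w/(2n)$, with these properties.*

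1. *On $S$ we have $2^d\le|f^{-1}(y)|<2^{d+w}$.*
2. *Let $H$ be a uniform matrix with $d+4w$ rows. Conditional on $S$, no test of size $2T$ distinguishes $(f,y,H,Hz)$ from $(f,y,H,U)$ with advantage above $9\delta$.*

**Proof:** Let $T_1=2^{(C-2)w}T$, and start with all pairs. While some deterministic circuit of size $T_1$ inverts remaining pairs of total probability above $2^{-w}$, delete those pairs. There are fewer than $2^w$ rounds. A circuit of size $2^w(T_1+\mathrm{poly})\le2^{Cw}T$ therefore inverts every deleted pair, so the survivors have probability at least $\rho$.

Divide the survivors according to $\lfloor\log|f^{-1}(y)|/w\rfloor$. There are at most $2n/w$ classes. The most probable is $S$, and it satisfies (1). Note that $\mu\ge\delta$.

For (2), condition on $S$. Split $H$ into $H_0$, with $\max(d-w,0)$ rows, and $H_1$, with at most $5w$ rows. Given $(f,y)$, the input $z$ is uniform on at least $2^d$ points. So $(f,y,H_0,H_0z)$ is within $\delta$ of $(f,y,H_0,U)$. It remains to show that, with $H_0z$ in place, replacing $H_1z$ by $U$ costs at most $8\delta$.

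Suppose some test has greater advantage. Then, with probability above $4\delta$ over $(f,z,H_0)$, its advantage over the choice of $H_1$ is at least $4\delta$. Run the Goldreich–Levin algorithm and check its list with $f$. This finds a preimage from $(f,y,H_0,H_0z)$ with probability above $2\delta$, in size $2^{O(w)}T\le T_1$ for $C$ large.

With $U$ in place of $H_0z$, the success probability is still above $\delta$. Fix $H_0$, $U$ and the coins. The resulting circuit inverts pairs of $S$ whose unconditional probability exceeds $\mu\delta\ge2^{-w}$. This contradicts the end of the deletion process. □

**Lemma 12 (Stretching on the band).** *There is a public circuit $G:\{0,1\}^n\to\{0,1\}^{n+w}$ of size poly, with $f$ among its parts, such that conditional on $S$ no test of size $T$ distinguishes $(G,G(z))$ from $(G,U)$ with advantage above $11\delta$.*

**Proof:** Let $H'$ be a uniform matrix with $\max(n-d-3w,0)$ rows. Let $G(z)$ be the first $n+w$ bits of $(H'y,Hz)$. Replacing $Hz$ by $U$ costs $9\delta$.

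Put $\mu_f=\Pr[S\mid f]$. Conditional on $S$, the event $\mu_f<2^{-w}$ has probability at most $2^{-w}/\mu\le\delta$. Outside that event,
$$\Pr[y\mid f,S]\le2^{d+w-n}/\mu_f\le2^{d+2w-n}.$$
By leftover hashing, replacing $H'y$ by $U$ costs at most $2\delta$ more. □

**Definition 13 (Unpredictability).** A public one-output circuit $\Phi(K,v)$, with key $K$, is *$(Q,\epsilon)$-unpredictable* if the following holds for independent uniform $K,v_1,\dots,v_{m+1}$. Every circuit of size $Q$ that is given $\Phi$, the pairs $(v_i,\Phi(K,v_i))$ for $i\le m$, and $v_{m+1}$, mispredicts $\Phi(K,v_{m+1})$ with probability at least $\epsilon$.

The next lemma uses the entropy accounting of [7]. Applying it to batches of geometrically growing size allows the first batch, and hence the key, to be small.

**Lemma 14 (A concept with a longer key).** *There is a $(2^{w/4},1/3)$-unpredictable $\Phi$ of size poly, with key length $O\big(n\,(n^2/(\rho w^2))^3\big)$.*

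**Proof:** Put $\beta=\mu w/n$, so that $\rho w^2/(2n^2)\le\beta\le1$. Let $q_0=\lceil10^5/\beta^3\rceil$, and let $q^*$ be the least number of the form $2^jq_0$ that is at least $wq_0$. Both are poly.

**One copy.** Let $Z=(f,H)$ and $W=(y,Hz)$. Let $W'$ equal $(y,U)$ on $S$, and $W$ off $S$. By Lemma 11, tests of size $2T$ distinguish $(Z,W)$ from $(Z,W')$ with advantage at most $9\delta$. Define
$$\sigma=-\log\Pr[z\mid Z,W],\qquad\tau=-\log\Pr[W'\mid Z].$$
We always have $0\le\sigma\le n$. Off $S$, we have $\sigma+\tau=n$. On $S$,
$$\tau=n-\log|f^{-1}(y)|+d+4w\in(n+3w,\ n+4w].$$
Thus $\sigma,\tau\in[0,5n]$ and $\mathbb E\sigma+\mathbb E\tau\ge(1+3\beta)n$.

**A batch.** Take $q\le q^*$ independent copies, and put $\Delta=\beta qn/2$. Let $B_1$ and $B_2$ be uniform matrices with $\max(0,\lceil q\,\mathbb E\sigma-2\Delta\rceil)$ and $\max(0,\lceil q\,\mathbb E\tau-2\Delta\rceil)$ rows. With these matrices and $Z_1,\dots,Z_q$ public, map
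$$(z_1,\dots,z_q)\longmapsto\big(B_1(z_1,\dots,z_q),\ B_2(W_1,\dots,W_q)\big).$$
The output has at least $(1+\beta)qn$ bits.

By Hoeffding's inequality, each of $\sum\sigma_i$ and $\sum\tau_i$ falls more than $\Delta$ below its mean with probability at most $\xi_q=e^{-\beta^2q/50}$. Also $2^{-\Delta/2}\le\xi_q$. Make three replacements in turn.

1. Replace the first block by $U$. Leftover hashing, given all the $Z_i$ and $W_i$, bounds the cost by $2\xi_q$.
2. Replace each $W_i$ by $W_i'$. This costs $9q\delta$.
3. Replace the second block by $U$. Leftover hashing, given all the $Z_i$, bounds the cost by $2\xi_q$.

Now apply $\lceil1/\beta\rceil$ independent copies of this map in succession, each to the first $qn$ bits of the current string, and truncate. This gives a public circuit $P_q$ from $qn$ bits to $2qn$ bits. Tests of size $T$ distinguish its output from uniform with advantage at most
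$$\nu_q=(2/\beta)(9q\delta+4\xi_q).$$

**Growing the batch.** Let $K$ have $q_0n$ bits. Apply independent circuits $P_{q_0},P_{2q_0},\dots,P_{q^*/2}$ to it in turn. Use the result as the root of a tree of depth $w$ built from an independent $P_{q^*}$. Let $\Phi(K,v)$ be the first bit at leaf $v$.

Consider a predictor of size $Q=2^{w/4}$. The prediction experiment can be simulated in size $Q\cdot\mathrm{poly}\le T$. Since $e^{-x}\le1/x$, we have $\sum_{j\ge0}\xi_{2^jq_0}\le100/(\beta^2q_0)\le\beta/1000$. Replacing the root by a uniform string therefore costs at most
$$18q^*\delta/\beta+0.008\le0.01.$$
Next, $\xi_{q^*}\le e^{-w}$, so $\nu_{q^*}\le\delta\cdot\mathrm{poly}$. As $Q^2\cdot\mathrm{poly}\le T$, replacing the tree by a random function costs $O(wQ\nu_{q^*})\le0.01$.

Against a random function, the error is at least $(1-Q2^{-w})/2\ge0.49$. The error against $\Phi$ is thus above $1/3$. □

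We can now trade error for key length, with no loss in the size of the predictor.

**Lemma 15 (Shortening the key).** *Let $\Phi$ be any $(Q,\epsilon)$-unpredictable circuit of size at most $T/(4Q)$, with key length $\ell\ge n+w$. Take $G$ independent of $\Phi$. Then*
$$\Phi'\big((z,K'),v\big)=\Phi\big((G(z),K'),v\big)$$
*has key length $\ell-w$ and is $(Q,\ \mu(\epsilon-11\delta))$-unpredictable.*

**Proof:** Fix a predictor for $\Phi'$ and condition on $S$, which has probability $\mu$. Given $(G,G(z))$, a test of size $T$ can simulate the experiment and report whether the predictor errs. By Lemma 12, replacing $G(z)$ by $U$ changes the error by at most $11\delta$.

After this replacement, the key of $\Phi$ is uniform and $G$ is independent of everything else. Each fixed value of $G$ then gives a predictor for $\Phi$, whose error is at least $\epsilon$. □

### 4.3 The exact exponent

**Theorem 16 (Learning and inversion have the same exponent).** *For every universal representation, $\lambda=\gamma$.*

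**Proof:**

**Upper bound.** Take $m=\lceil2(s+1)/\epsilon\rceil$ examples of length at most $s^c$, and form the circuit
$$f_s(r)=(r(x_1),\dots,r(x_m)),\qquad r\in\{0,1\}^s.$$
It has size $s^{O(1)}$ and is independent of the target. Invert it on the observed labels with failure probability $\epsilon/2$, and predict with the program found. By Lemma 5 the error is at most $\epsilon/2+(s\ln2+1)/m\le\epsilon$. Hence $\lambda\le\gamma$.

**Lower bound.** Let $0<a<\gamma$. By Lemma 9 there are constants $c$ and $\rho$ such that, for all large $n$, some public circuit $f_n$ with $n$ inputs and size at most $n^c$ is $(2^{an},\rho)$-hard. We use this at two lengths.

First put $N=\lceil4(C+1)/a\rceil\,n$. The tuple $(f_N,\rho,4n,2^{4n})$ is admissible for large $n$. Lemma 14 gives a $(2^n,1/3)$-unpredictable $\Phi$ of size $n^{O(1)}$ with key length $O(n)$.

Next fix $0<\eta<a/(C+1)$, and put $w=\lfloor\eta n\rfloor$ and $T=2^{(a-C\eta)n}$. For large $n$ the tuple $(f_n,\rho,w,T)$ is admissible, and $\mu\ge\rho\eta/4$. Pad the key of $\Phi$ with unused bits to length $n+Jw$, where $J$ is a constant.

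Apply Lemma 15 $J$ times, with a fresh $G$ each time. All the circuits involved have size at most $n^{c'}$ for some constant $c'$. So the single value $Q=T/(4n^{c'})\le2^n$ serves throughout. Since $\delta\to0$, for large $n$ the result is a $(Q,\epsilon)$-unpredictable circuit $\Psi$ with key length exactly $n$, where
$$\epsilon=\tfrac13(\rho\eta/8)^J$$
is a positive constant.

For each value of $\Psi$, let $D_\Psi$ be the distribution of the example $\langle\Psi(\cdot,v)\rangle$ for uniform $v$. These examples have polynomial length, and the program $uz$ labels them $\Psi(z,v)$. Such programs form a $2^{-\kappa}$ fraction of all programs of length $s=n+\kappa$.

Suppose a predictor of size $Q'$ has error at most $2^{-\kappa-1}\epsilon$ for uniform $r\in\{0,1\}^s$, under every distribution on examples of this length. Then it has error at most $\epsilon/2$ on the targets $uz$ under every $D_\Psi$. Building its examples from $\Psi$ and the $v_i$ gives a predictor for $\Psi$ of size $Q'n^{O(1)}$. Therefore $Q'\ge T/n^{O(1)}$.

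This holds for all large $s$, so $\lambda\ge a-C\eta$. Let $\eta\to0$ and then $a\to\gamma$. □

**Corollary 17 (The U-learnable size distributions).** *If $\gamma>0$, the following are equivalent for every $\pi$.*

1. *For some $\alpha>0$, $\pi(s)\le2^{-\alpha s}$ for all large $s$.*
2. *$\mathcal F_\pi$ is U-learnable with error $O(1/m)$.*
3. *$\mathcal U_\pi$ is U-learnable.*

**Proof:** Listing programs by length gives $\mathrm{pos}(r)\le2^{O(|r|)}$, so (1) implies (2) by Theorem 6. Clearly (2) implies (3). Assume (3). By Theorem 16 and Lemma 10 there are constants $c,\epsilon$ such that, for all large $s$ with $\pi(s)>0$,
$$2^{\gamma s/2}\le\mathrm{lrn}(s,s^c,\epsilon)\le(s/\pi(s))^{O(1)}.$$
This gives (1). □

**Example 18 (Error as a function of computation).** Take $\mathcal U_\pi$ with $\pi(s)\propto2^{-\alpha s}$ and $0<\alpha<1$. Consider predictors of size $T$, on examples of length polylogarithmic in $T$. For $0<a<\gamma$, Theorem 16 applied at $s=\lceil(\log T)/a\rceil$ shows that the error on some $D$ is $\Omega(\pi(s))=\Omega(T^{-\alpha/a})$.

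For an upper bound, read the examples once, moving to the next program after each mistake. This makes at most $2^{|r|+1}$ mistakes. The program held at a random round has expected error at most $\mathbb E\min(1,2^{|r|+1}/m)=O(m^{-\alpha})$, which is $T^{-\alpha+o(1)}$. So if exhaustive inversion is optimal, meaning $\gamma=1$, the best exponent of the error is exactly $\alpha$.

### 4.4 Every level of hardness

Corollary 17 is silent when $\gamma=0$. The next theorem applies at any level of hardness and any failure probability.

**Theorem 19.** *Let $\pi$ be any size distribution.*

*(a) If $\mathcal F_\pi$ is U-learnable, then for all $t\ge n$ and $0<\rho<1$, whenever $\pi(n+\kappa)>0$,*
$$\mathrm{inv}(n,t,\rho)\le\left(\frac{2t}{\rho\,\pi(n+\kappa)}\right)^{O(1)}.$$

*(b) Suppose $\pi$ has finite mean, and an algorithm performs the inversion task of Definition 4 in time $(2t/(\rho\,\pi(n)))^{O(1)}$ whenever $\pi(n)>0$. Then $\mathcal U_\pi$ is U-learnable with error at most $(2\,\mathbb E|r|+4)/m$.*

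**Proof:** (a) The examples constructed below have length at most $t'=(2t/\rho)^{O(1)}$, whatever the value of $w\le n$. Apply Lemma 10 with $s=n+\kappa$, length $t'$ and $\epsilon=1/5$, and let $Q$ be the size of the predictor. A prior in $\mathcal F_\pi$ may put all the mass of length $s$ on one program. So this predictor has error at most $1/5$ on every target of length $s$, under every $D$ on such examples.

Let $w$ be the least integer with $2^w\ge\max(Q^8,(4t/\rho)^C)$. If $w>n$, exhaustive search proves the claim. Otherwise, by Lemma 9, it suffices to show that no public $f$ is $(2^{(C+1)w},\rho/2)$-hard.

Suppose one is. Then $(f,\rho/2,w,2^w)$ is admissible. Take $\Phi$ from Lemma 14, with its uniform key padded and divided into $w$-bit blocks $K_0,\dots,K_{J-1}$, where $J$ is poly. We hide this key in a chain of encryptions, each of which also carries the key to the next.

Draw $(G_j,z_j)$ independently for $0\le j\le J$, each as in Lemma 12 and *conditional on $S$*. For $j<J$ put
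$$\chi_j=G_j(z_j)\oplus(z_{j+1},K_j).$$
Let $g_v$ be the circuit that has $v$, $\Phi$ and the pairs $(G_j,\chi_j)_{j<J}$ built in, and that works as follows. On input $z_0$ it recovers $(z_1,K_0)$, then $(z_2,K_1)$, and so on, and it outputs $\Phi(K,v)$.

Take the target $uz_0$ and the examples $\langle g_v\rangle$ for uniform $v$. For every outcome of the preceding choices, the predictor has error at most $1/5$.

Now compute the labels directly from $K$, and replace $\chi_0,\chi_1,\dots$ by independent uniform strings, in that order. When the turn of $\chi_j$ comes, $z_j$ enters the experiment only through $G_j(z_j)$. The experiment has size $Q\cdot\mathrm{poly}\le2^{w/4}$. By Lemma 12, the replacements change the error by at most $11J\delta\le0.01$ in total.

At the end, all the $G_j$ and $\chi_j$ are independent of $(\Phi,K)$. Fixing them gives a predictor for $\Phi$ of size at most $2^{w/4}$ and error at most $0.21$. This contradicts Lemma 14.

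(b) For each $s\le m$, form the circuit $f_s$ from the proof of Theorem 16, using all $m$ examples. Run the inverter with $\rho=1/m$, for the time it would need if $\pi(s)\ge m^{-2}$. Output the shortest consistent program found, or a fixed program if none is found.

**Time complexity.** Each $f_s$ has size polynomial in $M$. So the learner runs in time polynomial in $M$, even in the worst case.

**Correctness.** The lengths with $s>m$ or $\pi(s)<m^{-2}$ have total probability at most $(\mathbb E|r|+1)/m$. For a target of any other length $s$, the inversion of $f_s$ fails with probability at most $1/m$. When it succeeds, the output is a consistent program of length at most $s$. By Lemma 5 this case contributes error at most $(s+2)/m$. Adding the three terms gives the bound. □

**Example 20 (Stretched exponential tails and logic programs).** Suppose some polynomial-time function needs circuits of size $2^{n^a}$ to invert, for infinitely many $n$. Then $\mathcal F_\pi$ is not U-learnable for any $\pi$ with $\pi(s)=2^{-o(s^a)}$. A generator with cubic seed length gives this only with about $a/3$ in place of $a$.

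The proof of (a) uses universality only to express the target $uz_0$. It therefore applies to time-bounded logic programs as well. There the target is a circuit evaluator together with one fact listing $z_0$, and its length $O(n)$ replaces $n+\kappa$.

## 5 Directions for further research

The two parts of Theorem 19 concern different families, so they do not form an equivalence. We do not know whether (a) holds for $\mathcal U_\pi$. Its proof chooses an example distribution for each target, and Lemma 15 avoids this only by losing a factor $\mu$ at every step.

Theorem 16 concerns circuits, constant error and hardness at all large lengths. It would be interesting to prove the equality for uniform algorithms, or for exponentially small error.

Some assumption in Corollary 17 is unavoidable without separating P from NP. If the two are equal, Theorem 19(b) makes $\mathcal U_\pi$ U-learnable for every $\pi$ of finite mean.

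## 6 Conclusion

Enumeration U-learns a universal representation under every exponential tail, with error of the optimal order. Its exponent on random programs can be lowered exactly as far as the exponent of inverting circuits. If exponentially hard one-way functions exist, no slower tail permits U-learning, which answers the question of Muggleton and Page for universal representations and unrestricted example distributions.
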